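\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Proj}{\mathrm{Proj}}

\begin{document}
\title{Pure Differential Privacy Without a Curator: Up to $d$ Nodes with I.I.D. Data Learn at the Centralized Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training data are often spread over nodes that trust neither each other nor a server, so each node must randomize whatever it shares. With $M$ nodes, the accumulated noise normally inflates the privacy error by a factor of $\sqrt M$. This work shows that under pure $\epsilon$-differential privacy the loss is avoidable when the nodes sample from a common distribution. For smooth Lipschitz convex losses in dimension $d$, with $n$ samples in total and constant $\epsilon$, the minimax excess risk is $1/\sqrt n+\sqrt{d(d+M)}/(\epsilon n)$ up to logarithmic factors. Hence $M\le d$ nodes are as accurate as a trusted curator, and for $M\ge d$ pure privacy costs no more than approximate privacy. The rate is attained by a one-pass without-replacement stochastic gradient method in which every node takes a single turn. Its main tool is a purely private mechanism that is nearly identical to the Gaussian mechanism, in any dimension, on batches where deleting $h$ samples moves the statistic by $\mathcal O(\sqrt h)$. The lower bounds allow arbitrary interaction. They also show that the common distribution is necessary: without it, the risk can be polynomially larger.
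\end{abstract}

\section{Introduction}
\noindent Hospitals, banks and personal devices often hold too few samples to learn a good model alone, and too sensitive ones to pool. Differential privacy \cite{dmns} lets them collaborate through randomized messages. Jin, He and Dai \cite{jin} proposed such a scheme, in which every node passes once over its samples, keeps a local model to itself, and occasionally writes a noisy update into a public global model. They were motivated by the private without-replacement stochastic gradient descent (SGD) of \cite{wu}, which needs all the data in one place. The question behind their work is how much accuracy must be given up when no such place exists.

Consider $M$ nodes with $m$ samples each, $n=Mm$, and a Lipschitz convex loss in dimension $d$. For $(\epsilon,\delta)$-privacy with polynomially small $\delta>0$, the answer is known. Lowy and Razaviyayn \cite{lr} showed that the privacy error is $\sqrt{dM}/(\epsilon n)$ up to logarithms, which is $\sqrt M$ times the error of a curator. Gao et al.\ \cite{gao} obtained the same rate when the nodes have different distributions, and \cite{auddy} studies $M$-estimation under Gaussian privacy. None of these upper bounds applies to pure privacy ($\delta=0$).

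For pure privacy the two extreme cases are understood. A curator has privacy error $d/(\epsilon n)$ \cite{bst,ald}. With one sample per node the error is $\sqrt d/(\epsilon\sqrt n)$ \cite{djw}, and allowing a small $\delta>0$ is known not to help non-interactive protocols \cite{bns}. In between, the usual methods pay for purity and for decentralization multiplicatively. Averaging purely private outputs of the nodes gives error $\sqrt M\cdot d/(\epsilon n)$. So does purifying each message as in \cite{lin}, which in effect replaces $\ln(1/\delta)$ by $d$. To our knowledge, the optimal rate has not been determined for the independent and identically distributed (i.i.d.) data considered in \cite{jin,lr}.

In this work, we show that for smooth losses the two costs add. The privacy error is
\[
\frac{d}{\epsilon n}+\frac{\sqrt{dM}}{\epsilon n}
\]
up to logarithms, under the conditions of Corollary~\ref{cor}. In particular, a curator brings no polynomial advantage as long as the model has at least as many parameters as the network has nodes. No analysis that covers arbitrarily partitioned data can give this result, since we prove that the factor $\sqrt M$ can be unavoidable there.

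The main new tool is a purely private version of the Gaussian mechanism. It is related to extensions based on deletion sensitivity \cite{rs} and to the extension of private algorithms \cite{bcsz}, but it preserves the Gaussian output law at a cost that does not depend on the dimension. The mechanism needs little noise when the vectors of a node have no dominant direction. We remove such directions publicly, adapting the recursive preconditioning of \cite{klsu}, and use variance reduction \cite{jz,shamir} so that this is needed at only logarithmically many models. A second algorithm, built on mini-batch proximal steps \cite{wws} and localization \cite{fkt}, trains local models to weaken the smoothness requirement.

Section~\ref{sec:pre} collects definitions and known facts, and Section~\ref{sec:prob} specifies the network. The algorithms and their guarantees appear in Section~\ref{sec:alg}. Section~\ref{sec:low} gives lower bounds and their consequences, and Section~\ref{sec:con} lists what remains open. Proofs are in the appendices.

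\section{Preliminaries and Notations}\label{sec:pre}
\noindent Throughout, $0<\epsilon\le1$ and $\ell=\lceil10\ln(2nd)\rceil$. The notation $\tO$ hides a universal constant times a fixed power of $\ell$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\subsection{Stochastic Convex Optimization}
\noindent Let $\W\subset\mathbb R^d$ be closed and convex with diameter $R$. For every sample $z$, the loss $f(\cdot,z)$ is convex and $L$-Lipschitz on $\W$. For a distribution $P$, let $F(w)=\E_{z\sim P}f(w,z)$, let $w^*$ minimize $F$ over $\W$, and let $\ex(w)=F(w)-F(w^*)$ be the excess risk.

\begin{Definition}
The loss is $\mu$-smooth if every $f(\cdot,z)$ is convex on $\mathbb R^d$, has a $\mu$-Lipschitz gradient, and satisfies $\|\nabla f(w,z)\|\le L$ on $\W$. We set $\beta=\mu R/L$, and $\beta=\infty$ when smoothness is not assumed.
\end{Definition}

\noindent\textbf{Example.} Logistic regression with features of norm at most one has $L=1$ and $\mu=1/4$, so $\beta=R/4$.

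In the algorithms and their proofs we rescale so that $L=R=1$ and $\mu=\beta$. The following inequality is standard in variance reduction.

\begin{Lemma}[cf.\ \cite{jz}]\label{lem:self}
For a $\mu$-smooth loss and $w,w_0\in\W$,
\[
\E_z\|\nabla f(w,z)-\nabla f(w_0,z)\|^2\le4\mu\,(\ex(w)+\ex(w_0)).
\]
\end{Lemma}

Indeed, $\|\nabla f(w,z)-\nabla f(w^*,z)\|^2$ is at most $2\mu$ times the Bregman divergence of $f(\cdot,z)$ from $w^*$ to $w$. The mean of this divergence is at most $\ex(w)$ by the optimality of $w^*$.

\subsection{Differential Privacy}
\begin{Definition}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ by replacing one sample. It is $\epsilon$-DP, or purely private, if $\delta=0$.
\end{Definition}

\begin{Lemma}\label{lem:facts}
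(i) \cite{dmns} Adding Laplace noise $\Lap(\Delta/\epsilon)$ to a real statistic of sensitivity $\Delta$ is $\epsilon$-DP. Pure privacy parameters add under adaptive composition.

(ii) \cite{bbg} Running an $\epsilon'$-DP algorithm on $m'$ samples drawn secretly without replacement from $m$ samples is $\frac{m'}{m}(e^{\epsilon'}-1)$-DP.

(iii) \cite{djw} For $\epsilon'\le1$, a vector in the unit ball of $\mathbb R^d$ has an unbiased $\epsilon'$-DP release of norm $\mathcal O(\sqrt d/\epsilon')$.
\end{Lemma}

\section{Problem Formulation}\label{sec:prob}
\noindent Each of $M$ nodes holds $m=n/M$ samples, all drawn i.i.d.\ from an unknown $P$. In every time slot, a node determined by the earlier posts writes a public message. The message depends on the node's samples, its random coins and the earlier posts. A node may post a symbol that stands for silence. This covers control policies, such as the learned policy of \cite{jin}, that use local data to decide when to update the global model.

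A protocol is $(\epsilon,\delta)$-DP if its whole transcript is. Privacy is required for all datasets, and the i.i.d.\ assumption is used only for accuracy. A \emph{global model} is a point of $\W$ computed from the transcript. A \emph{local model} may also depend, without any privacy constraint, on the samples and coins of the node that keeps it.

Our goal is the smallest worst-case expected excess risk of a global model under $\epsilon$-DP. It is governed by
\begin{equation}
\alpha_C=\frac{d}{\epsilon n},\qquad \alpha_D=\frac{\sqrt{dM}}{\epsilon n}.
\end{equation}
The first is the privacy error of a purely private curator. The second is that of an approximately private network.

\section{Purely Private Decentralized Without-Replacement SGD}\label{sec:alg}
\noindent We first fix the order in which data are used. Let $m'=\lfloor\epsilon m/2\rfloor$ and $b_0=\lfloor m'/(8\ell^2)\rfloor$.

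If $b_0=0$, the nodes are so small that a known method suffices, and both of our learning algorithms are defined to be that method. In turn, each node releases a subgradient of one random sample by Lemma~\ref{lem:facts}(iii) with $\epsilon'=\min\{1,\epsilon m/2\}$, and takes a projected SGD step. This is $\epsilon$-DP by Lemma~\ref{lem:facts}(ii). The average iterate has excess risk $\mathcal O(\sqrt{d/M}/\epsilon')=\tO(\alpha_D)$.

From now on $b_0\ge1$. Given a batch size $b\le b_0$, each node secretly draws $m'$ of its samples without replacement and cuts them into $\lfloor m'/b\rfloor$ batches. The batches are queued node by node and used at most once, so each node is active during one uninterrupted turn. A \emph{stage} consumes the next
\[
T=\big\lfloor M\lfloor m'/b\rfloor/(2\ell^2)\big\rfloor\ge4
\]
batches, and there are enough batches for $2\ell^2$ stages. We write
\begin{equation}\label{eq:par}
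N=bT,\quad \bar d=2^{15}d\ell^2,\quad \gamma=\frac{\bar d}{N},\quad \rho=\sqrt{\frac{\gamma}{b}}.
\end{equation}
Note that $N=\Theta(\epsilon n/\ell^2)$ and $b_0=\Theta(\epsilon m/\ell^2)$.

All vectors are released through one mechanism. A \emph{statistic} $s$ assigns to each subset $A\subseteq[b]$ of a batch a vector $s_A$ that depends only on the samples in $A$ and on information already released. Given $\kappa>0$, let $\phi_A$ be the density of $\mathcal N(s_A,\sigma^2I)$ with $\sigma^2=1024\,\ell\kappa$, and define pointwise
\begin{equation}\label{eq:mech}
\begin{split}
\chi_A&=\min_{B\subseteq A}e^{|A\setminus B|/8}\phi_B,\\
\psi_A&=\max_{B\subseteq A}e^{-|A\setminus B|/8}\chi_B .
\end{split}
\end{equation}
The mechanism $\G_\kappa(s)$ outputs a point with density proportional to $\psi_{[b]}$. When $s_A=\sum_{j\in A}v_j$ we write $\G_\kappa(\sum_jv_j)$.

Algorithm~\ref{alg:sgd} is the main method. It estimates the population gradient at a public anchor $w_0$ with Algorithm~\ref{alg:mean}, and then runs SGD on gradient differences.

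\begin{algorithm}[t]
\caption{Purely Private Decentralized SGD}\label{alg:sgd}
\begin{algorithmic}[1]
\REQUIRE $w_0\in\W$, $b=\min\{d,b_0\}$, step size $\eta=b/\max\{(\bar dT)^{1/2},16\bar d\beta\}$.
\FOR{$\ell$ epochs}
\STATE Obtain $\hat g$ from Algorithm~\ref{alg:mean} with $x=\nabla f(w_0,z)$. Set $w^G_1=w_0$.
\FOR{$t=1,\dots,T$, on the next batch $z_1,\dots,z_b$}
\STATE $v_j=\nabla f(w^G_t,z_j)-\nabla f(w_0,z_j)$.
\STATE $\kappa=\max\{1,\ \sum_j\|v_j\|^2+8\ell+\Lap(8)\}$.
\STATE Post $y_t=\G_\kappa(\sum_jv_j)/b$.
\STATE $w^G_{t+1}=\Proj_\W(w^G_t-\eta(\hat g+y_t))$.
\ENDFOR
\STATE $w_0\leftarrow\frac1T\sum_{t=1}^Tw^G_t$.
\ENDFOR
\RETURN $\hat w=w_0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Mean Estimation for Vectors with $\|x\|\le1$}\label{alg:mean}
\begin{algorithmic}[1]
\REQUIRE $\Lambda=C_0\ell^2(1/b+d/N+1/\sqrt N)$ for a large constant $C_0$, $K=\max\{0,\lceil\log_2(1/\Lambda)\rceil\}$, $\Pi_0=I$.
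\FOR{$k=0,\dots,K$}
\STATE Set $\Lambda_k=2^{K-k}\Lambda$ and $\kappa=6b\Lambda_k$.
\STATE For each of the next $T$ batches, set $u_j=\Pi_kx_j$ and post $\G_\kappa(\sum_ju_j)$ and $\G_\kappa(\sum_ju_ju_j^\top)$. Matrices are treated as vectors in $\mathbb R^{d^2}$.
\STATE Add the posts of each kind and divide by $N$ to get $\hat\theta_k$ and $Y_k$. Set $\hat\Sigma_k=\Pi_k(Y_k+Y_k^\top)\Pi_k/2$.
\STATE If $k<K$, let $Q_k$ project onto the eigenvectors of $\hat\Sigma_k$ with eigenvalue above $3\Lambda_k/8$, and set $\Pi_{k+1}=\Pi_k-Q_k$. Otherwise set $Q_K=\Pi_K$.
\ENDFOR
\RETURN the projection $\hat g$ of $\sum_kQ_k\hat\theta_k$ onto the unit ball.
\end{algorithmic}
\end{algorithm}

Pure privacy allows a group of $h$ samples a privacy loss linear in $h$, whereas the mean loss of the Gaussian mechanism is quadratic in the shift that the group causes. This suggests that the two are compatible when the shift is of order $\sqrt h$. The next lemma confirms it, and only deletions from the actual batch have to be checked.

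\begin{Lemma}\label{lem:mech}
(i) $\G_\kappa(s)$ is $\frac12$-DP for every statistic $s$ and every $\kappa>0$.

(ii) If the batch satisfies
\begin{equation}\label{eq:root}
\|s_{[b]}-s_{[b]\setminus I}\|^2\le\kappa|I|\quad\text{for all }I\subseteq[b],
\end{equation}
then $\G_\kappa(s)$ is within total variation distance $e^{-\ell}$ of $\mathcal N(s_{[b]},\sigma^2I)$.

(iii) If moreover $s_A=\sum_{j\in A}v_j$, then the law of $\G_\kappa(s)$ is a mixture that gives weight $1-e^{-\ell}$ to this Gaussian conditioned on $\max_j\langle v_j,y-s_{[b]}\rangle\le\sigma^2/16$.
\end{Lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:mech}.
\end{proof}

For a sum, (\ref{eq:root}) holds with $\kappa=\|\sum_jv_jv_j^\top\|$, so the noise is set by the largest second moment of the data in any direction. Algorithm~\ref{alg:mean} halves this quantity at each stage. The directions removed early are estimated with more noise, but there are few of them.

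\begin{Lemma}\label{lem:mean}
For i.i.d.\ vectors in the unit ball with mean $\theta$, Algorithm~\ref{alg:mean} uses at most $\ell$ stages and
\[
\E\|\hat g-\theta\|^2=\tO(1/N+\rho^2+\gamma^2).
\]
\end{Lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:mean}.
\end{proof}

\begin{theorem}\label{thm:sgd}
For a $\mu$-smooth loss, Algorithm~\ref{alg:sgd} is $\epsilon$-DP, and
\begin{equation}
\E\,\ex(\hat w)=LR\cdot\tO\Big(\frac1{\sqrt{\epsilon n}}+\alpha_D+(1+\beta)\alpha_C\Big).
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:sgd}.
\end{proof}

\begin{Remark}
Algorithm~\ref{alg:sgd} evaluates at most two gradients per sample. A node can certify (\ref{eq:root}) by checking $\sum_j\|v_j\|^2\le\kappa$ or $\|\sum_ju_ju_j^\top\|\le\kappa$. By Lemma~\ref{lem:mech}(iii), it may then, with probability $1-e^{-\ell}$, simply draw Gaussian noise until $b$ inner products pass a test. With probability at least $1-1/n$ every release takes this branch, which needs expected polynomial time in real arithmetic. The rare remaining branch must still be sampled exactly, and we do not claim that it is efficient.
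\end{Remark}

The factor $\beta$ can be weakened, and smoothness dropped, if the nodes train local models. In Algorithm~\ref{alg:local}, a node fits a noiseless local model near the global one and moves the global model a small step toward it. The parameters are $b=b_0$ and
\begin{equation}\label{eq:alpha}
\begin{split}
\alpha&=\max\big\{\tfrac{2}{\sqrt N},\rho,\gamma,\min\{(\beta\gamma\rho^2)^{\frac13},(\gamma\rho^2)^{\frac14}\}\big\},\\
\lambda_p&=2^{p-1}\max\{\alpha,\ \min\{64\beta,1/\alpha\}/b\},\\
\tau_1&=\lambda_1/(\alpha T),\qquad \tau_p=2/T\quad(p\ge2).
\end{split}
\end{equation}

\begin{algorithm}[t]
\caption{Purely Private Learning with Local Models}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE $w_0\in\W$, $b=b_0$, and the parameters (\ref{eq:alpha}).
\FOR{$\ell$ epochs}
\STATE If $64\beta<1/\alpha$, obtain $\hat g$ as in Algorithm~\ref{alg:sgd} and set $h(w,z)=f(w,z)-\langle\nabla f(w_0,z)-\hat g,w\rangle$. Otherwise set $h=f$. Set $\bar w=w_0$.
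\FOR{$p=1,\dots,\ell$}
\STATE Set $w^G_1=\bar w$ and $\Delta=3/(\lambda_pb)$.
\FOR{$t=1,\dots,T$, on the next batch}
\STATE For $A\subseteq[b]$, let $w^L_A$ minimize over $\W$ the function $\frac1b\sum_{j\in A}h(w,z_j)+\frac{\lambda_p}2\|w-w^G_t\|^2$.
\STATE $r=\max\{\Delta,\|w^L_{[b]}-w^G_t\|+4\Delta\ell+\Lap(4\Delta)\}$.
\STATE Let $s_A$ be $w^L_A-w^G_t$ projected onto the ball of radius $r$. Post $y_t=\G_{2\Delta r}(s)$.
\STATE $w^G_{t+1}=\Proj_\W(w^G_t+\tau_py_t)$.
\ENDFOR
\STATE $\bar w\leftarrow\frac1T\sum_{t=1}^Tw^G_t$.
\ENDFOR
\STATE $w_0\leftarrow\bar w$.
\ENDFOR
\RETURN $\hat w=w_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
For every $\beta\in[0,\infty]$, Algorithm~\ref{alg:local} is $\epsilon$-DP, and
\begin{equation}
\begin{split}
\E\,\ex(\hat w)=LR\cdot\tO\Big(&\frac1{\sqrt{\epsilon n}}+\alpha_D+\alpha_C\\
&+\min\{(\beta\alpha_C\alpha_D^2)^{\frac13},(\alpha_C\alpha_D^2)^{\frac14}\}\Big).
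\end{split}
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:local}.
\end{proof}

\begin{Remark}\label{rem:beta}
Since $\alpha_D^2/\alpha_C^2=M/d$, the last term is at most $\max\{\alpha_C,\alpha_D\}$ whenever $\beta\le\max\{d/M,\sqrt{M/d}\}$. The same holds with no smoothness when $d^2\ge\epsilon nM$. As written, Algorithm~\ref{alg:local} takes time exponential in $b$.
\end{Remark}

\section{Lower Bounds and Comparisons}\label{sec:low}
\noindent The following bounds place no restriction on the number of rounds or on how a node spends its privacy budget. Part (i) was proved in \cite{lr} for sequential and compositional protocols, and part (iii) is the known centralized bound \cite{bst,ald}. We give short proofs of all four parts, using the fingerprinting identity of \cite{dssuv} for the first two.

\begin{theorem}\label{thm:low}
There is a universal $c>0$ such that the following lower bounds on the worst-case expected excess risk hold, already for linear losses on a Euclidean ball.

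(i) For a global model of an $(\epsilon,\delta)$-DP protocol with $\delta\le\epsilon^2/d$: $cLR\min\{1,\,n^{-1/2}+\alpha_D\}$.

(ii) For a local model of any fixed node in such a protocol: $cLR\min\{m^{-1/2},\,n^{-1/2}+\alpha_D\}$.

(iii) For a global model of an $\epsilon$-DP protocol: $cLR\min\{1,\alpha_C\}$.

(iv) For a global model of an $\epsilon$-DP protocol, when the nodes may have different distributions and $F$ is the average of their risks: $cLR\min\{1,d/(\epsilon m)\}/\sqrt M$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:low}.
\end{proof}

\subsection{The Impact of the Network Size}
\noindent The term $1/\sqrt{\epsilon n}$ is at most $\alpha_D$ if $d\ge\epsilon m$, and at most $\alpha_C$ if $d\ge\sqrt{\epsilon n}$. Theorems~\ref{thm:local} and~\ref{thm:low} and Remark~\ref{rem:beta} therefore give the main result.

\begin{Corollary}\label{cor}
Assume both of the following:

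(a) $\epsilon=\Omega(1)$ or $d\ge\min\{\epsilon m,\sqrt{\epsilon n}\}$;

(b) $\beta=\mathcal O(\max\{d/M,\sqrt{M/d}\})$ or $d^2\ge\epsilon nM$.

\noindent Then, up to logarithmic factors, the minimax excess risk of a global model under decentralized $\epsilon$-DP is
\[
LR\,\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt{d(d+M)}}{\epsilon n}\Big\}.
\]
For $\beta=\mathcal O(1)$ it is attained by Algorithm~\ref{alg:sgd}.
\end{Corollary}

For constant $\epsilon$ and $\beta$, this covers all $d$, $m$ and $M$. A fixed dataset can be divided among up to $d$ mutually distrustful nodes at only a logarithmic cost. Beyond $d$ nodes, the rate is the one that \cite{lr} obtains with $\delta>0$. The noiseless rate $1/\sqrt n$ is attained up to logarithms when $d\le\min\{m,\sqrt n\}$.

\subsection{The Impact of the Data Partition}
\noindent Under approximate privacy, differences between the distributions of the nodes do not change the optimal rate \cite{gao}. Under pure privacy they do. For $d\le\epsilon m$, the bound of Theorem~\ref{thm:low}(iv) is of order $\sqrt M\alpha_C$. For example, take $\epsilon=1$, $\beta=\mathcal O(1)$ and $m=M=d$. The risk is then $\tO(n^{-1/2})$ with a common distribution and $\Omega(n^{-1/4})$ without one.

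\subsection{The Impact of the Control Policy}
\noindent The best policy for choosing between local and global updates is left open in \cite{jin}. Theorem~\ref{thm:low}(ii) limits what any private policy can achieve in the worst case. Training alone gives risk $\mathcal O(m^{-1/2})$. Adopting the global model gives $\tO(n^{-1/2}+\alpha_D)$, by \cite{lr} for polynomially small $\delta>0$, and by Corollary~\ref{cor} for $\delta=0$ and $M\ge d$. In these regimes, no controller improves by more than logarithmic factors on the better of these two options, selected in advance.

\section{Conclusions and Future Works}\label{sec:con}
\noindent We determined the rate of decentralized smooth convex learning under pure privacy with i.i.d.\ data and constant $\epsilon$. It is the larger of the centralized pure rate and the decentralized approximate rate.

Several cases are not settled. When condition (a) of Corollary~\ref{cor} fails, our bounds may differ by a factor of up to $\epsilon^{-1/2}$. A polynomial gap can remain for nonsmooth losses with $d^2<\epsilon nM$. For $\delta=0$ and $M<d$, we do not know whether a local model can beat both solitary training and the best global model. Finally, the algorithms are sequential, Algorithm~\ref{alg:mean} posts $d\times d$ matrices, and the logarithmic factors are large. We have not evaluated the algorithms experimentally.

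\appendices

\section{Proof of Lemma \ref{lem:mech}}\label{app:mech}
\begin{proof}
(i) Fix $j\in A$. For any $B\ni j$, restricting the minimum in (\ref{eq:mech}) to sets that avoid $j$ gives $\chi_B\le e^{1/8}\chi_{B\setminus j}$. Now consider the maximum defining $\psi_A$. The terms with $j\notin B$ have maximum exactly $e^{-1/8}\psi_{A\setminus j}$. Each term with $j\in B$ is at most $e^{1/8}$ times the term of $\psi_{A\setminus j}$ indexed by $B\setminus j$. Hence
\[
e^{-1/8}\psi_{A\setminus j}\le\psi_A\le e^{1/8}\psi_{A\setminus j}.
\]
Since $\psi_{[b]\setminus j}$ does not depend on sample $j$, replacing that sample changes $\psi_{[b]}$ pointwise by a factor of at most $e^{1/4}$. Its integral is positive and finite, and changes by at most the same factor. This proves (i).

(ii) Write $\phi=\phi_{[b]}$, $\phi^I=\phi_{[b]\setminus I}$ and $\psi=\psi_{[b]}$. Since $\psi\ge\chi_{[b]}$ and $\chi_B\le\phi_B$,
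\[
\min_Ie^{|I|/8}\phi^I\le\psi\le\max_Ie^{-|I|/8}\phi^I .
\]
Therefore
\[
|\psi-\phi|\le\sum_{I\ne\emptyset}\big[(\phi-e^{\frac{|I|}8}\phi^I)_++(e^{-\frac{|I|}8}\phi^I-\phi)_+\big].
\]
The integral of the first term is at most the probability under $\phi$ that $\ln(\phi/\phi^I)>|I|/8$. The second is bounded in the same way with $\phi$ and $\phi^I$ exchanged. In both cases the log-likelihood ratio has law $\mathcal N(q/2,q)$, where
\[
q=\|s_{[b]}-s_{[b]\setminus I}\|^2/\sigma^2\le|I|/(1024\ell).
\]
Each probability is thus at most $\exp(-(|I|/16)^2/(2q))\le e^{-2\ell|I|}$. Summing over $I$,
\[
\|\psi-\phi\|_1\le2\big((1+e^{-2\ell})^b-1\big)\le4be^{-2\ell}.
\]
Normalizing $\psi$ at most doubles this $L_1$ distance. The total variation distance is hence at most $4be^{-2\ell}\le e^{-\ell}$.

(iii) Let $E$ be the event in the statement. On $E$,
\[
\ln\frac{\phi^I(y)}{\phi(y)}=-\sum_{j\in I}\frac{\langle v_j,y-s_{[b]}\rangle}{\sigma^2}-\frac q2\ge-\frac{|I|}8,
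\]
so $\psi\ge\phi$ there. Condition (\ref{eq:root}) gives $\|v_j\|^2\le\kappa$, so $E$ has probability at least $1-be^{-2\ell}$ under $\phi$. Also $\int\psi\le1+4be^{-2\ell}$. The output density is therefore at least $1-5be^{-2\ell}\ge1-e^{-\ell}$ times the conditional Gaussian density.
\end{proof}

\section{Proof of Lemma \ref{lem:mean}}\label{app:mean}
\begin{proof}
Since $\Lambda\ge1/n$, we have $K+1\le\ell$. Let $\Sigma=\E xx^\top$, so that $\operatorname{tr}\Sigma\le1$. We first study an ideal run in which every $\G_\kappa$ is replaced by the Gaussian law of Lemma~\ref{lem:mech}(ii). In this run, $\hat\theta_k$ and $Y_k$ are empirical averages of $N$ terms plus independent Gaussian noise, with variance per entry
\[
\nu_k=T\sigma^2/N^2=6144\,\ell\Lambda_k/N .
\]

\emph{Second moments.} By McDiarmid's inequality, the sampling error of $Y_k$ has Frobenius norm at most $(1+\sqrt{2\ell})/\sqrt N$, except with probability $e^{-\ell}$. The Gaussian noise matrix has norm at most $\sqrt{\nu_k}(2\sqrt d+\sqrt{2\ell})$, except with probability $e^{-\ell}$. Both bounds are at most $\Lambda_k/16$ for large $C_0$, because $\Lambda_k\ge\Lambda$. Thus, except with probability $2\ell e^{-\ell}$,
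\begin{equation}\label{eq:cov}
\|\hat\Sigma_k-\Pi_k\Sigma\Pi_k\|\le\Lambda_k/8\quad\text{for all }k .
\end{equation}
Suppose that (\ref{eq:cov}) holds at stage $k<K$. The quadratic form of $\Sigma$ is then at most $\Lambda_k/2$ on unit vectors in the range of $\Pi_{k+1}$, and at least $\Lambda_k/4$ on those in the range of $Q_k$. Since $\Lambda_0\ge1$ and $\operatorname{tr}\Sigma\le1$, we obtain
\begin{equation}\label{eq:inv}
\begin{split}
\|\Pi_k\Sigma\Pi_k\|&\le\Lambda_k\quad(k\le K),\\
\operatorname{rank}Q_k&\le4/\Lambda_k\quad(k<K).
\end{split}
\end{equation}

\emph{Error of the ideal run.} The projections $Q_k$ are mutually orthogonal and sum to $I$. The squared error is therefore at most $\sum_k\|Q_k(\hat\theta_k-\theta)\|^2$. The sampling error of each $\hat\theta_k$ has second moment at most $1/N$, and its Gaussian noise is independent of $Q_k$. Using (\ref{eq:inv}), the expected squared error on the event (\ref{eq:cov}) is at most
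\[
\frac{2\ell}N+2\sum_{k<K}\frac{4\nu_k}{\Lambda_k}+2d\nu_K=\tO\Big(\frac{1+d\Lambda}N\Big).
\]
As $d/N^{3/2}\le d^2/N^2+1/N$, this is $\tO(1/N+\rho^2+\gamma^2)$.

\emph{The actual run.} For a batch, let $U=\sum_ju_ju_j^\top$ and $U_I=\sum_{j\in I}u_ju_j^\top$. Then
\[
\Big\|\sum_{j\in I}u_j\Big\|^2\le|I|\,\|U\|,\qquad
\|U_I\|_F^2\le\|U_I\|\operatorname{tr}U_I\le|I|\,\|U\| .
\]
So both statistics satisfy (\ref{eq:root}) if $\|U\|\le\kappa$.

The matrix Chernoff bound \cite{tropp} states that a sum $U$ of independent positive semidefinite $d\times d$ matrices of norm at most one satisfies $\Pr[\|U\|\ge t]\le d(e\|\E U\|/t)^t$ for $t\ge e\|\E U\|$. The first line of (\ref{eq:inv}) is determined before stage $k$. Given that it holds, $\Pr[\|U\|>\kappa]\le d(e/6)^{6b\Lambda_k}\le e^{-\ell}$.

By Lemma~\ref{lem:mech}(ii), the two runs can thus be coupled batch by batch, with failure probability at most $3e^{-\ell}$ per batch as long as (\ref{eq:inv}) holds. All the failure events together have probability at most $(3n+2\ell)e^{-\ell}\le1/N$. The squared error never exceeds $4$, which completes the proof.
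\end{proof}

\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}
\begin{proof}
\emph{Privacy.} Fix the earlier posts. In Algorithm~\ref{alg:mean}, a batch makes two $\frac12$-DP releases. In Algorithm~\ref{alg:sgd}, $\sum_j\|v_j\|^2$ has sensitivity $4$, so $\kappa$ is $\frac12$-DP, and so is $y_t$ given $\kappa$. Every batch is thus used in a $1$-DP manner.

A sample belongs to at most one batch, so replacing it changes only one conditional factor in the density of its node's posts. The node's turn is therefore $1$-DP in its $m'$ selected samples. By Lemma~\ref{lem:facts}(ii) it is $\epsilon$-DP in all $m$ samples, because $(e-1)m'/m\le\epsilon$. Later posts are post-processing as far as this node is concerned.

\emph{Idealization.} By the Cauchy--Schwarz inequality, (\ref{eq:root}) holds whenever $\kappa\ge\sum_j\|v_j\|^2$, which fails with probability at most $e^{-\ell}$. We may therefore replace each release $y_t$ by its Gaussian version, changing the expected risk by at most $2ne^{-\ell}$. Let
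\[
V(w)=\E_z\|\nabla f(w,z)-\nabla f(w_0,z)\|^2
\]
and write $w_t=w_t^G$. Given the past, $y_t$ has mean $\nabla F(w_t)-\nabla F(w_0)$, and $\E\kappa\le bV(w_t)+17\ell$. Since $b\le\bar d$,
\begin{equation}\label{eq:var}
\begin{split}
\E\|y_t\|^2&\le V(w_t)+\bar d\,(1+bV(w_t))/b^2\\
&\le\bar d/b^2+2\bar d\,V(w_t)/b .
\end{split}
\end{equation}

\emph{One epoch.} The optimality condition of the projection, together with $\langle y_t,w_t-w_{t+1}\rangle\le\frac\eta2\|y_t\|^2+\frac1{2\eta}\|w_t-w_{t+1}\|^2$, gives
\[
\begin{split}
\langle\hat g+y_t,w_t-w^*\rangle\le{}&\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2}{2\eta}\\
&+\langle\hat g,w_t-w_{t+1}\rangle+\frac\eta2\|y_t\|^2 .
\end{split}
\]
Put $\xi=\E\|\hat g-\nabla F(w_0)\|$, $a_0=\E\,\ex(w_0)$ and $a=\frac1T\sum_t\E\,\ex(w_t)$. By convexity, the expectation of the left side is at least $\E\,\ex(w_t)-\xi$. The first two terms on the right telescope, and $\|\hat g\|\le1$. With (\ref{eq:var}) and Lemma~\ref{lem:self},
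\[
a\le\xi+\frac1{2\eta T}+\frac1T+\frac{\eta\bar d}{2b^2}+\frac{4\eta\bar d\beta}{b}(a+a_0).
\]
The choice of $\eta$ gives $1/(2\eta T)\le\rho/2+8\beta\gamma$, $\eta\bar d/(2b^2)\le\rho/2$ and $4\eta\bar d\beta/b\le1/4$. Also $1/T=b/N\le\gamma$. Hence
\[
a\le\tfrac43\big(\xi+\rho+(1+8\beta)\gamma\big)+a_0/3 .
\]

The next anchor has expected excess risk at most $a$. After $\ell$ epochs, Lemma~\ref{lem:mean} yields risk $\tO(N^{-1/2}+\rho+(1+\beta)\gamma)+3^{-\ell}$. Finally, $\gamma=\tO(\alpha_C)$, and $b=\min\{d,b_0\}$ gives $\rho^2=\tO(\alpha_D^2+1/(\epsilon n))$.
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}
\begin{proof}
\emph{Privacy and idealization.} Fix a stage, and write $\lambda=\lambda_p$, $\tau=\tau_p$, $w=w^G_t$, $u=w^L_{[b]}$ and $D=u-w$. The loss $h$ is $3$-Lipschitz and the local objective is $\lambda$-strongly convex. Deleting one sample from any $A$ therefore moves $w_A^L$ by at most $\Delta$. In particular, $\|D\|\le3/\lambda$ and $\|D\|$ has sensitivity $2\Delta$. So $r$ is $\frac12$-DP, and privacy follows as in Appendix~\ref{app:sgd}.

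Condition (\ref{eq:root}) always holds, since $\min\{\Delta|I|,2r\}^2\le2\Delta r|I|$. Moreover, $r\ge\|D\|$ except with probability $e^{-\ell}$, and the mean of $r$ given the batch is at most $\|D\|+9\Delta\ell$. At a cost of $2ne^{-\ell}$ in risk, we may thus assume that, given the batch and the past,
\begin{equation}\label{eq:noise}
\E y_t=D,\qquad\E\|y_t\|^2\le\|D\|^2+\bar d\Delta(\|D\|+\Delta).
\end{equation}

\emph{Generalization of a local model.} Condition on the past. Let $H=\E_zh(\cdot,z)$, and let $\hat H$ be the average of $h$ over the batch. If $64\beta<1/\alpha$, let $\tilde h=h-\langle\hat g,\cdot\rangle$. Otherwise let $\tilde h=f$, with subgradients of norm at most one. Put $V(\cdot)=\E_z\|\nabla\tilde h(\cdot,z)\|^2$.

Let $u'$ be the local model obtained when $z_1$ is replaced by a fresh sample $z_1'$. Put $g_1=\|\nabla\tilde h(u',z_1)\|$ and $g_2=\|\nabla\tilde h(u,z_1')\|$. Both have second moment $\E V(u)$. Adding the strong convexity inequalities of the two objectives gives $\|u-u'\|\le(g_1+g_2)/(\lambda b)$. By symmetry and convexity,
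\begin{equation}\label{eq:gen}
\begin{split}
\E[H(u)-\hat H(u)]&=\E[\tilde h(u',z_1)-\tilde h(u,z_1)]\\
&\le\E[g_1\|u-u'\|]\le\frac{2\E V(u)}{\lambda b}.
\end{split}
\end{equation}

\emph{One update.} Let $x\in\W$ be determined by the past. Strong convexity gives
\[
\hat H(u)-\hat H(x)\le-\lambda\langle D,w-x\rangle-\lambda\|D\|^2 .
\]
For the next global model $w^+$,
\[
\E\|w^+-x\|^2\le\|w-x\|^2+2\tau\E\langle D,w-x\rangle+\tau^2\E\|y_t\|^2 .
\]
We have $\tau\le1/2$, because $T\ge4$ and $\tau_1\le\max\{1/T,1/(\alpha^2N)\}$. Also $2\tau\bar d\Delta\|D\|\le\|D\|^2+(\tau\bar d\Delta)^2$. Combining these facts with (\ref{eq:noise}) and (\ref{eq:gen}),
\begin{equation}\label{eq:step}
\begin{split}
&\E\big[H(u)-H(x)+\tfrac\lambda2\|D\|^2\big]\\
&\quad\le\frac\lambda{2\tau}\E\big[\|w-x\|^2-\|w^+-x\|^2\big]\\
&\qquad+\frac{9\tau\bar d}{2\lambda b^2}+\frac{9\tau^2\bar d^2}{4\lambda b^2}+\frac{2\E V(u)}{\lambda b}.
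\end{split}
\end{equation}

\emph{One epoch.} Let $\Psi_p$ and $V_p$ be the averages over stage $p$ of $\E[H(u)-H(w^*)+\frac{\lambda_p}2\|D\|^2]$ and of $\E V(u)$. Averaging (\ref{eq:step}) over the first stage with $x=w^*$ gives
\[
\Psi_1\le\frac\alpha2+\frac{9\rho^2}{2\alpha}+\frac{9\lambda_1\gamma^2}{4\alpha^2}+\frac{2V_1}{\lambda_1b}.
\]
Since $\gamma^2/b=\gamma\rho^2$, the definitions (\ref{eq:alpha}) imply $\lambda_1\gamma^2/\alpha^2\le64\alpha$.

For $p\ge2$, take $x$ to be the average of the local models of stage $p-1$. This point is used only in the analysis. Stage $p$ starts from the average $\bar w$ of the global models of stage $p-1$, and $\lambda_p/(2\tau_pT)=\lambda_{p-1}/2$. Jensen's inequality gives
\[
\E\big[H(x)-H(w^*)+\tfrac{\lambda_{p-1}}2\|\bar w-x\|^2\big]\le\Psi_{p-1}.
\]
Thus (\ref{eq:step}) yields
\[
\Psi_p\le\Psi_{p-1}+\frac{9(\rho^2+\gamma^2)}{\lambda_p}+\frac{2V_p}{\lambda_pb}.
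\]
Summing the geometric series and using $\lambda_1\ge\alpha$,
\begin{equation}\label{eq:psi}
\max_p\Psi_p\le\mathcal O(\alpha)+\frac{4\max_pV_p}{\lambda_1b}.
\end{equation}

Let $a$ be the largest stage average of $\E\,\ex(u)$. In the last stage $\|D\|\le3/\lambda_\ell\le3\alpha$, so the next anchor has expected excess risk at most $a+3\alpha$.

\textbf{Case 1: $64\beta\ge1/\alpha$.} Here $H=F$, $V\le1$ and $\lambda_1b\ge1/\alpha$. Hence (\ref{eq:psi}) gives $a=\mathcal O(\alpha)$.

\textbf{Case 2: $64\beta<1/\alpha$.} Here $H-F=\langle\hat g-\nabla F(w_0),\cdot\rangle$ and $\lambda_1b\ge64\beta$. With $\xi$ and $a_0$ as in Appendix~\ref{app:sgd}, Lemma~\ref{lem:self} and (\ref{eq:psi}) give $a\le\xi+\mathcal O(\alpha)+(a+a_0)/4$. By Lemma~\ref{lem:mean}, $a\le\tO(\alpha)+a_0/3$.

In both cases the risk after $\ell$ epochs is $\tO(\alpha)$. For $b=b_0$ we have $\rho=\tO(\alpha_D)$ and $\gamma=\tO(\alpha_C)$, which proves the theorem.
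\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
\begin{proof}
By scaling, let $\W$ be the unit ball and $f(w,z)=-\langle z,w\rangle/\sqrt d$ with $z\in\{-1,0,1\}^d$. Denote the transcript by $Y$. Each post depends on the private inputs of only one node. By induction over the posts, independent inputs of the nodes, including their coins, remain independent given $Y$ (see, e.g., \cite{bno}).

\emph{Parts (i) and (ii).} Let $z\in\{\pm1\}^d$ have independent coordinates with mean $\theta\in[-\frac12,\frac12]^d$. The score $\omega$ of one sample has coordinates $(z_k-\theta_k)/(1-\theta_k^2)$. It has mean zero and covariance at most $\frac43I$, and $\|\omega\|^2\le4d$.

Fix $\theta$ and one sample. Let $g(Y)=\E[\omega\mid Y]$ and $t^2=\E\|g(Y)\|^2$. Let $Y'$ be a transcript produced with this sample redrawn, and put $X=\langle\omega,g(Y)\rangle$ and $X'=\langle\omega,g(Y')\rangle$. Then
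\[
\E X=t^2,\quad\E X'=0,\quad\E|X'|\le\sqrt{4/3}\,t,
\]
and $|X|,|X'|\le4d$. Applying the privacy guarantee to the positive and negative parts gives
\[
t^2\le\sinh(\epsilon)\,\E|X'|+8d\delta\le2\epsilon t+8\epsilon^2 .
\]
Hence $t\le4\epsilon$.

Let $S_i$ be the sum of the scores at node $i$, and $S=\sum_iS_i$. The triangle inequality gives $\E\|\E[S_i\mid Y]\|^2\le16\epsilon^2m^2$. For $i\ne i'$, conditional independence gives
\[
\E\langle\E[S_i\mid Y],\E[S_{i'}\mid Y]\rangle=\E\langle S_i,S_{i'}\rangle=0 .
\]
Let $Z$ be the information from which $\hat w$ is computed. For a global model, $Z=Y$ and $\E\|\E[S\mid Z]\|^2\le J$ with
\[
J=\min\{\tfrac43dn,\ 16\epsilon^2m^2M\}.
\]
For a local model, $Z$ also contains the inputs of one node. The conditional means of the other $S_i$ are unchanged and the cross terms still vanish. The same bound therefore holds with $\frac43dm$ added to the second entry of the minimum.

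Now draw $\theta$ uniformly from $[-a,a]^d$, where $a=\frac12\min\{1,\sqrt{d/J}\}$. Write $S^{(k)}$ for the $k$-th coordinate of $S$. Since $\partial_k\E_\theta\hat w_k=\E_\theta[\hat w_kS^{(k)}]$, integration by parts gives
\[
\E\langle\theta,\hat w\rangle=\E\sum_k\frac{a^2-\theta_k^2}2\,\hat w_kS^{(k)}\le\frac{a^2}2\sqrt J .
\]
Also $\E\|\theta\|\ge\E\|\theta\|_1/\sqrt d=a\sqrt d/2$. The average excess risk $(\E\|\theta\|-\E\langle\theta,\hat w\rangle)/\sqrt d$ is thus at least $a/4$. Substituting the two values of $J$ proves (i) and (ii).

\emph{Parts (iii) and (iv).} Let $v$ be uniform on $\{\pm1\}^d$. Suppose that each of $n_0$ samples independently equals $v$ with probability $p$ and $0$ otherwise, and that all other samples are independent of $v$ and of these samples. By group privacy and convexity, the Kullback--Leibler divergence of the law of $Y$ given $v$, from its law when these $n_0$ samples are zero, is at most $\epsilon pn_0$. Hence $I(v;Y)\le\epsilon pn_0$. The independence of the coordinates and Pinsker's inequality give
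\begin{equation}\label{eq:info}
\E\|\E[v\mid Y]\|^2\le2\sum_kI(v_k;Y)\le2\epsilon pn_0 .
\end{equation}

For (iii), take $n_0=n$ and $p=\min\{1,d/(8\epsilon n)\}$. Then $\E\langle v,\hat w\rangle\le\sqrt d/2$, so the excess risk is at least $p/2$.

For (iv), give each node $i$ its own independent vector $v^i$, with $n_0=m$ and $p=\min\{1,d/(32\epsilon m)\}$. Then $F(w)=-p\langle\bar v,w\rangle/\sqrt d$, where $\bar v=\frac1M\sum_iv^i$. The cross terms vanish as before, so (\ref{eq:info}) gives $\E\|\E[\bar v\mid Y]\|^2\le d/(16M)$. Khintchine's inequality gives $\E\|\bar v\|\ge\E\|\bar v\|_1/\sqrt d\ge\sqrt{d/(2M)}$. The excess risk is therefore at least $(2^{-1/2}-\frac14)\,p/\sqrt M$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{jin} R. Jin, X. He, and H. Dai, ``Decentralized differentially private without-replacement stochastic gradient descent,'' arXiv:1809.02727, 2018.
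\bibitem{wu} X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, and J. Naughton, ``Bolt-on differential privacy for scalable stochastic gradient descent-based analytics,'' in \emph{SIGMOD}, 2017.
\bibitem{lr} A. Lowy and M. Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' in \emph{ICLR}, 2023, arXiv:2106.09779.
\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. J. Wright, ``Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses,'' in \emph{ICML}, 2024, arXiv:2407.09690.
\bibitem{auddy} A. Auddy, X. Peng, and S. Paul, ``Statistical limits and efficient algorithms for differentially private federated learning,'' arXiv:2605.18656, 2026.
\bibitem{bst} R. Bassily, A. Smith, and A. Thakurta, ``Private empirical risk minimization: Efficient algorithms and tight error bounds,'' in \emph{FOCS}, 2014.
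\bibitem{ald} H. Asi, D. Levy, and J. Duchi, ``Adapting to function difficulty and growth conditions in private optimization,'' in \emph{NeurIPS}, 2021.
\bibitem{djw} J. Duchi, M. Jordan, and M. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol. 113, 2018.
\bibitem{bns} M. Bun, J. Nelson, and U. Stemmer, ``Heavy hitters and the structure of local privacy,'' in \emph{PODS}, 2018.
\bibitem{lin} Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, ``Purifying approximate differential privacy with randomized post-processing,'' arXiv:2503.21071, 2025.
\bibitem{rs} S. Raskhodnikova and A. Smith, ``Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism,'' in \emph{FOCS}, 2016.
\bibitem{bcsz} C. Borgs, J. Chayes, A. Smith, and I. Zadik, ``Private algorithms can always be extended,'' arXiv:1810.12518, 2018.
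\bibitem{klsu} G. Kamath, J. Li, V. Singhal, and J. Ullman, ``Privately learning high-dimensional distributions,'' in \emph{COLT}, 2019.
\bibitem{jz} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.
\bibitem{shamir} O. Shamir, ``Without-replacement sampling for stochastic gradient methods,'' in \emph{NeurIPS}, 2016.
\bibitem{wws} J. Wang, W. Wang, and N. Srebro, ``Memory and communication efficient distributed stochastic optimization with minibatch prox,'' in \emph{COLT}, 2017.
\bibitem{fkt} V. Feldman, T. Koren, and K. Talwar, ``Private stochastic convex optimization: Optimal rates in linear time,'' in \emph{STOC}, 2020.
\bibitem{bbg} B. Balle, G. Barthe, and M. Gaboardi, ``Privacy amplification by subsampling: Tight analyses via couplings and divergences,'' in \emph{NeurIPS}, 2018.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' in \emph{FOCS}, 2015.
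\bibitem{tropp} J. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{bno} A. Beimel, K. Nissim, and E. Omri, ``Distributed private data analysis: On simultaneously solving how and what,'' arXiv:1103.2626, 2011.
\end{thebibliography}

\end{document}
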